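\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Minimax rates for conditional exceedance of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exceedance function of a trajectory records how long it stays above each threshold. For $n$ twice differentiable trajectories, each measured with noise at $N$ random times, Kundu, Zhou and M\"uller estimate conditional exceedance in the Wasserstein metric at the rate $n^{-2/5}+\{\log(nN)/N\}^{2/5}$. We show that under their assumptions the minimax rate is $n^{-2/5}+(nN)^{-1/3}$ once $N$ exceeds a constant multiple of $\log n$, and that no polynomial rate is possible if $N=o(\log n)$. The number of measurements per subject needed for the rate $n^{-2/5}$ thereby drops from $n\log n$ to $n^{1/5}$. Those assumptions turn out to force monotone trajectories. For trajectories with peaks we obtain the rate $n^{-2/5}+(\log N/N)^{(4+\gamma)/10}$, where $\gamma\in[0,1]$ controls the time spent at small slopes, and prove that it is optimal up to a logarithmic factor for every $\gamma$. The estimator ranks time points with one half of the measurements and evaluates them with the other half. It does not depend on $\gamma$ and requires only a finite error variance.
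\end{abstract}

\section{Introduction}

A process is in exceedance while it stays above a given level. For heat, air pollution or physical activity, the total time spent in this state often matters more than its timing. \citet{chang} used such occupation times to analyze wearable device data. \citet{kundu} represented each trajectory in a functional data sample by its exceedance function, which is formally a survival function, and related it to covariates by Fr\'echet regression \citep{petersen}. Exceedance functions have since been used to summarize conditional laws of curves \citep{linero}.

The estimator of \citet{kundu} smooths each trajectory and then treats the result as the truth. Their Theorem~2 controls the error for individual subjects. From it they derive their Theorem~4, which gives the rate
\begin{equation}\label{old}
n^{-2/5}+\{\log(nN)/N\}^{2/5}
\end{equation}
for conditional exceedance, with $n$ subjects and $N$ measurements per subject. The second term is the cost of recovering every trajectory uniformly. For linear targets such as mean curves, pooling across subjects avoids this cost \citep{caiyuan,zhang}. Exceedance depends on the trajectory in a nonlinear and nonsmooth way, and we are not aware of an improvement of \eqref{old} or of lower bounds for this problem.

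We determine how much pooling can achieve. Under the assumptions that lead to \eqref{old}, the minimax rate is $n^{-2/5}+(nN)^{-1/3}$ for $N\ge C\log n$. These assumptions exclude peaks, so we also study a scale of classes that allow them. For these the second term in \eqref{old} becomes $(\log N/N)^{(4+\gamma)/10}$, and the exponent is optimal for each $\gamma\in[0,1]$. It equals $1/2$ when the derivative of the process has a bounded marginal density. The main tool is a remainder bound for the linearization of exceedance quantile functions that remains valid at critical points and on flat stretches.

Several ingredients come from earlier work. The derivative that we use is that of the monotone rearrangement, obtained at regular levels by \citet{cfg}; see \citet{dette} for rearrangements of flat functions. One-step correction with sample splitting is classical \citep{schick}, and ranking on one subsample while averaging on another underlies the sorted group effects of \citet{cddf}. The lower bounds use moment matching as in \citet{lepski} and \citet{cailow}. Closest in spirit is the work of \citet{bourarach}, who obtain minimax rates for Wasserstein barycenters by removing subject-level bias before averaging, with lower bounds from moment matching. They observe exact draws from each distribution. Here the values are contaminated by noise of unknown law, and the rates are governed by smoothness in time.

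Sections~\ref{sec:exc} and~\ref{sec:cond} introduce the targets. Section~\ref{sec:est} contains the estimators, their rates and the lower bounds, and Section~\ref{sec:disc} a short discussion. The proofs are in the Supplement, which follows the references.

\section{Exceedances and flatness of functional data}\label{sec:exc}

Let $\lambda$ be Lebesgue measure on $[0,1]$ and $\|\cdot\|$ the norm of $L^2([0,1])$. For a continuous function $y$ on $[0,1]$, the exceedance function and the exceedance distribution and quantile functions are
\[
S_y(u)=\lambda\{y\ge u\},\qquad F_y(u)=\lambda\{y\le u\},\qquad Q_y(p)=\inf\{u:F_y(u)\ge p\}.
\]
A density of $F_y$, if it exists, is called the exceedance density. The 2-Wasserstein distance between two distributions is the $L^2$ distance between their quantile functions. The map $y\mapsto Q_y$ preserves order and commutes with adding constants, so
\begin{equation}\label{contract}
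\|Q_y-Q_z\|_\infty\le\|y-z\|_\infty .
\end{equation}
Theorems~2--4 of \citet{kundu} assume bounded exceedance densities. This is a shape restriction.

\begin{prop}\label{prop:mono}
If $y$ is continuously differentiable and has an exceedance density bounded by $C_f$, then $|y'|\ge1/C_f$ on $[0,1]$. In particular, $y$ is strictly monotone.
\end{prop}

To treat general trajectories, we measure the time spent at small slopes by the \emph{flatness modulus}
\[
\omega_y(\delta)=\int_0^1\min\{1,\delta^2/y'(t)^2\}\diff t,\qquad \delta>0 .
\]
It is at most $C_f^2\delta^2$ in the situation of Proposition~\ref{prop:mono}. It is of order $\delta$ if $y$ has critical points, all of them nondegenerate.

\section{Conditional exceedance}\label{sec:cond}

Let $Y$ be a random trajectory and $X$ a predictor. Let $\mathcal Q$ be a closed convex set of quantile functions with norms at most $L$ that contains $Q_Y$ almost surely. The $L^2$ projection $P_{\mathcal Q}$ onto this set is nonexpansive. As in \citet{kundu}, the target is the conditional Fr\'echet mean
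\[
Q_\oplus(\cdot,x)=\operatorname*{argmin}_{q\in\mathcal Q}\E(\|Q_Y-q\|^2\mid X=x)=\E(Q_Y\mid X=x).
\]
Conditional exceedance functions and threshold exceedance functions are obtained from it by inversion. For a vector $X$ with mean $\mu$ and invertible covariance matrix $\Sigma$, the target of global Fr\'echet regression is
\[
Q_{\oplus,G}(\cdot,x)=P_{\mathcal Q}\,\E\big[\{1+(X-\mu)^T\Sigma^{-1}(x-\mu)\}Q_Y\big].
\]

\section{Estimation and convergence}\label{sec:est}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and write $Q_i=Q_{Y_i}$. We observe the $X_i$ and the pairs $(t_{ij},Z_{ij})$, where
\[
Z_{ij}=Y_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,N,\quad N\ge2 .
\]
Positive constants $c,C$ may change from line to line. They depend only on the kernel and the constants in the assumptions. For $0<a\le1$ we put $\langle a\rangle=1/\lceil1/a\rceil\in[a/2,a]$.

\subsection{Exceedance functions}

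\begin{assumption}\label{a:path}
Almost surely, $Y$ is twice continuously differentiable, with $|Y|\le L$ and $|Y''|\le L$.
\end{assumption}

\begin{assumption}\label{a:design}
The $t_{ij}$ are i.i.d.\ with a density satisfying $0<c_T\le f_T\le C_T$ on $[0,1]$. The $\epsilon_{ij}$ are i.i.d.\ with mean zero and variance at most $\nu^2$. The collections $\{t_{ij}\}$, $\{\epsilon_{ij}\}$ and $\{(X_i,Y_i)\}$ are independent.
\end{assumption}

Neither $f_T$ nor the error law is known. We call a function \emph{regular} if it is continuous and consists of finitely many polynomial pieces, none of them constant.

The pilot estimate $\hat Y_i$ uses the first $N_1=\lfloor N/2\rfloor$ measurements of subject $i$ and a bandwidth $h$ for which $1/h$ is an integer. Truncate the $Z_{ij}$ to $[-h^{-2},h^{-2}]$. At each knot $z\in\{0,h,\dots,1\}$, fit a line by least squares to the truncated data with $|t_{ij}-z|\le h$. Take its value at $z$, truncated in the same way, or zero if the fit is not unique. Interpolate these values linearly. Finally add $at$, where $a$ is the first of $h^2,h^2/2,h^2/3,\dots$ for which the result is regular.

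\begin{theorem}\label{thm:ind}
Under Assumptions~\ref{a:path} and~\ref{a:design}, let $\log(nN)\le N$ and $h=\langle\{\log(nN)/N\}^{1/5}\rangle$. With probability at least $1-C(nN)^{-2}$, for all $i\le n$,
\[
\|Q_{\hat Y_i}-Q_{Y_i}\|_\infty\le Ch^2,\qquad \|S_{\hat Y_i}-S_{Y_i}\|_\infty\le C\omega_{Y_i}(h).
\]
\end{theorem}

For bounded exceedance densities, both bounds have the order $\{\log(nN)/N\}^{2/5}$ found in Theorem~2 of \citet{kundu}. Theorem~\ref{thm:ind} needs two error moments instead of more than $2.5$, and it covers trajectories of any shape.

Regression averages over subjects, so it calls for estimates with small bias, even at the price of a large variance. Let $V$ be regular. For all but finitely many $p$, the set $R_V(p)=\{t:V(t)=Q_V(p)\}$ is finite, nonempty, and contains no knot, endpoint or zero of $V'$. Define
\begin{equation}\label{Pi}
(\Pi_Vg)(p)=\sum_{t\in R_V(p)}\frac{g(t)}{|V'(t)|}\Big/\sum_{t\in R_V(p)}\frac1{|V'(t)|}.
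\end{equation}
A change of variables on the monotone pieces of $V$ shows that $(\Pi_Vg)(p)=\E\{g(U)\mid F_V(V(U))=p\}$, where $U$ and hence $F_V(V(U))$ are uniform on $[0,1]$. Thus $\Pi_V$ arranges the values of $g$ in the order given by $V$. It is linear and satisfies
\begin{equation}\label{Piprop}
\|\Pi_Vg\|\le\|g\|,\qquad \Pi_VV=Q_V .
\end{equation}
The next result bounds the error caused by using a slightly wrong order.

\begin{theorem}\label{thm:lin}
Let $y$ be twice continuously differentiable with $|y''|\le L$. Let $V$ be regular, with $\|V-y\|_\infty\le\delta^2$ and $\|V'-y'\|_\infty\le\delta$. Then, for a constant $C$ depending only on $L$,
\[
\|\Pi_Vy-Q_y\|\le C\delta^2\{\omega_y(\delta)+\delta\}^{1/2}.
\]
For any regular $V$ with $\|V'-y'\|_\infty<\min|y'|$, one has $\Pi_Vy=Q_y$.
\end{theorem}

The plug-in error $\|Q_V-Q_y\|$ can equal $\delta^2$, so the gain is the square root factor. No condition is placed on the number or the type of the critical points of $y$.

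To use this gain, we estimate $Y_i$ a second time from the remaining $N_2=N-N_1$ measurements, without truncation. Divide $[0,1]$ into intervals $J$ of equal length $w$. Let $B_J(t)\in\mathbb R^2$ be an orthonormal basis of the linear functions in $L^2(J)$, extended by zero outside $J$. Put
\[
\hat G_J=\frac1{nN_1}\sum_{i=1}^n\sum_{j\le N_1}B_J(t_{ij})B_J(t_{ij})^T,\qquad
\tilde Y_i(t)=\sum_JB_J(t)^T\hat G_J^{-1}\frac1{N_2}\sum_{j>N_1}B_J(t_{ij})Z_{ij}.
\]
Here and below, an inverse that does not exist is replaced by zero. The matrices $\hat G_J$ are pooled over subjects, so $w$ may be smaller than $1/N$. Our estimate of $Q_i$ is
\begin{equation}\label{onestep}
\tilde Q_i=\Pi_{\hat Y_i}\tilde Y_i=Q_{\hat Y_i}+\Pi_{\hat Y_i}(\tilde Y_i-\hat Y_i).
\end{equation}

\subsection{Conditional exceedance}

Fix a level $x$ of a scalar predictor. With $\mathrm K_b=b^{-1}\mathrm K(\cdot/b)$ and $\hat u_l=n^{-1}\sum_i\mathrm K_b(X_i-x)(X_i-x)^l$, local Fr\'echet regression applied to \eqref{onestep} gives
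\begin{equation}\label{local}
\tilde Q_{\oplus,L}(\cdot,x)=P_{\mathcal Q}\sum_{i=1}^nW_i\tilde Q_i,\qquad
W_i=\frac{\mathrm K_b(X_i-x)\{\hat u_2-\hat u_1(X_i-x)\}}{n(\hat u_0\hat u_2-\hat u_1^2)} .
\end{equation}
We need a smoothness condition in the predictor and one of two alternative conditions on the slopes.

\begin{assumption}\label{a:x}
On $[x-r_0,x+r_0]$, for some $r_0>0$, $X$ has a density with $0<c_X\le f_X\le C_X$, and the $L^2$-valued map $m(z)=\E(Q_Y\mid X=z)$ is twice continuously differentiable with $\|m''\|\le L$. The kernel $\mathrm K$ is a bounded symmetric density on $[-1,1]$.
\end{assumption}

\begin{assumption}\label{a:mono}
Almost surely, $Y$ has an exceedance density bounded by $C_f$.
\end{assumption}

\begin{assumption}\label{a:flat}
For some $\gamma\in[0,1]$, some $A\ge1$ and all $\delta>0$,
\[
\E[\lambda\{t:|Y'(t)|\le\delta\}\mid X]\le A\delta^\gamma\qquad\text{almost surely.}
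\]
\end{assumption}

Assumptions~\ref{a:path}--\ref{a:mono} follow from those of Theorem~4 of \citet{kundu}, when their independence condition is understood to include the predictors. In particular, their bounds on $Y''$ and on $\|Q_Y\|=\|Y\|$ together bound $|Y|$. Under Assumption~\ref{a:mono} the direction of each trajectory is random and unobserved.

Assumption~\ref{a:flat} is a margin condition in the sense of \citet{mammen}, applied to $Y'$. It is void for $\gamma=0$. By Fubini's theorem it holds with $\gamma=1$ if the conditional density of $Y'(t)$ given $X$ is uniformly bounded. An example is a finite Karhunen--Lo\`eve expansion with smooth eigenfunctions that have no common critical point, if the scores have bounded densities and are independent of each other and of $X$. A path with a critical point has $\lambda\{|Y'|\le\delta\}\ge\delta/L$ for $\delta\le L/2$. Hence $\gamma>1$ would exclude critical points almost surely, and $[0,1]$ is the full range that permits peaks.

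\begin{theorem}\label{thm:local}
Suppose that Assumptions~\ref{a:path}--\ref{a:x} and one of Assumptions~\ref{a:mono} and~\ref{a:flat} hold. Choose
\[
h=\langle(\log N/N)^{1/5}\rangle,\qquad w=\langle(nN)^{-1/6}\rangle,\qquad b=n^{-1/5}+(nN)^{-1/6}.
\]
Then, for all $n\ge1$ and $N\ge2$,
\[
\big\{\E\|\tilde Q_{\oplus,L}(\cdot,x)-Q_\oplus(\cdot,x)\|^2\big\}^{1/2}\le C\{n^{-2/5}+(nN)^{-1/3}+\rho_N\},
\]
where
\[
\rho_N=\begin{cases}\exp(-cN^{1/5})&\text{under Assumption~\ref{a:mono}},\\[2pt]
(\log N/N)^{(4+\gamma)/10}&\text{under Assumption~\ref{a:flat}}.\end{cases}
\]
Under Assumption~\ref{a:mono}, taking for $h$ a sufficiently small constant gives the same bound with $\rho_N=e^{-cN}$.
\end{theorem}

The displayed bandwidths depend only on $n$ and $N$. One need not know $\gamma$, or which of the two assumptions holds.

For the lower bounds, let $X$ be uniform on $[x-1/2,x+1/2]$ with $r_0=1/2$, let the times be uniform, and let the errors be $\mathcal N(0,\nu^2)$ with $\nu>0$. Let $\mathcal Q$ consist of all quantile functions with norm at most $L$. Denote by $\mathcal P_{\rm mon}$ the laws of $(X,Y)$ with $Y>0$ that satisfy Assumptions~\ref{a:path}, \ref{a:x} and~\ref{a:mono}. Define $\mathcal P_\gamma$ in the same way with Assumption~\ref{a:flat} in place of Assumption~\ref{a:mono}. We call $r_{n,N}$ a \emph{lower bound} over $\mathcal P$ if, with the infimum taken over all estimators,
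\[
\inf_{\hat Q}\sup_{P\in\mathcal P}P\big(\|\hat Q-Q_\oplus(\cdot,x)\|\ge c\,r_{n,N}\big)\ge c .
\]

\begin{theorem}\label{thm:lower}
Let $L$, $A$ and $C_f$ exceed a suitable absolute constant.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $N\ge2$, $n^{-2/5}+(nN)^{-1/3}$ is a lower bound over $\mathcal P_{\rm mon}$ and over every $\mathcal P_\gamma$.
\item[(ii)] For all $n\ge1$, $N\ge2$ and $\gamma\in[0,1]$, $(\log N/N)^{(4+\gamma)/10}\{\log(nN)\}^{-5/4}$ is a lower bound over $\mathcal P_\gamma$.
\item[(iii)] If $N=o(\log n)$ and $\eta>0$, then $n^{-\eta}$ is a lower bound over $\mathcal P_{\rm mon}$ for all large $n$.
\end{enumerate}
\end{theorem}

The minimax rate over $\mathcal P_{\rm mon}$ is therefore exactly $n^{-2/5}+(nN)^{-1/3}$ for $N\ge C\log n$, and the order of this condition on $N$ cannot be reduced. The rate $n^{-2/5}$ for fully observed trajectories is attainable if and only if $N\gtrsim n^{1/5}$, whereas \eqref{old} requires $N\gtrsim n\log n$. Over $\mathcal P_\gamma$ the upper and lower bounds differ by at most a factor of order $\{\log(nN)\}^{5/4}$, and $N\gtrsim n^{4/(4+\gamma)}\log n$ suffices for the rate $n^{-2/5}$.

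For global regression, define $\tilde Q_{\oplus,G}(\cdot,x)$ as in \eqref{local} with the weights $W_i=n^{-1}\{1+(X_i-\bar X)^T\hat\Sigma^{-1}(x-\bar X)\}$. Here $\bar X$ is the sample mean and $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$.

\begin{theorem}\label{thm:global}
Let $X$ have finite fourth moments and an invertible covariance matrix. Suppose that Assumptions~\ref{a:path} and~\ref{a:design} and one of Assumptions~\ref{a:mono} and~\ref{a:flat} hold. With $h$ and $\rho_N$ as in Theorem~\ref{thm:local} and $w=\langle(nN)^{-1/5}\rangle$,
\[
\|\tilde Q_{\oplus,G}(\cdot,x)-Q_{\oplus,G}(\cdot,x)\|=O_P\{n^{-1/2}+(nN)^{-2/5}+\rho_N\}\qquad(n\to\infty).
\]
Theorem~\ref{thm:lower} holds for the target $Q_{\oplus,G}$, with $n^{-1/2}+(nN)^{-2/5}$ in part (i).
\end{theorem}

The rate $n^{-1/2}+\{\log(nN)/N\}^{2/5}$ in Theorem~5 of \citet{kundu} is parametric for $N\gtrsim n^{5/4}\log n$. Theorem~\ref{thm:global} lowers this requirement to $n^{1/4}$ under Assumption~\ref{a:mono}, and to $n\log n$ when $\gamma=1$.

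\section{Discussion}\label{sec:disc}

To estimate conditional exceedance, it is enough to learn from each subject how its time points are ordered. The values attached to them can be pooled across subjects. The order is hard to learn where a trajectory is nearly flat, and the time spent there determines the optimal power of $N$.

For trajectories with peaks, we have not determined the exact logarithmic factor. Our regression results concern a fixed predictor level and the Wasserstein metric. Uniformity in the predictor, optimal rates for the force of centrality, and the numerical performance of the estimator remain to be studied.

\section*{Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Proposition~\ref{prop:mono} and Theorem~\ref{thm:ind}}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
An interval of length $l$ containing $t$ is mapped by $y$ into an interval of length $\{|y'(t)|+o(1)\}l$ as $l\to0$. The density bound gives $l\le C_f\{|y'(t)|+o(1)\}l$.
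\end{proof}

\begin{lemma}\label{lem:pilot}
Let $D_i=h^{-2}\|\hat Y_i-Y_i\|_\infty+h^{-1}\|\hat Y_i'-Y_i'\|_\infty$. Under Assumptions~\ref{a:path} and~\ref{a:design}, there is a constant $C_1\ge1$ such that for all $r\ge1$,
\[
P(D_i>C_1r\mid X_i,Y_i)\le Ch^{-1}\exp(-crNh^5).
\]
\end{lemma}

\begin{proof}
Condition on $(X_i,Y_i)$. If all errors at the knots are at most $Crh^2$, then $D_i\le C_1r$, because $|Y_i''|\le L$ and $a\le h^2$. For $r>h^{-4}$ this bound on the errors always holds, by the truncation. We may therefore assume $r\le h^{-4}$.

Fix a knot $z$ and put $\psi(t)=(1,(t-z)/h)^T1\{|t-z|\le h\}$. The smallest eigenvalue of the expectation of $\Lambda=(N_1h)^{-1}\sum_{j\le N_1}\psi(t_{ij})\psi(t_{ij})^T$ is at least $c$. By Bernstein's inequality, $\Lambda$ is invertible with $\|\Lambda^{-1}\|\le C$ except with probability $Ce^{-cNh}\le Ce^{-crNh^5}$.

Let $T$ be the tangent line of $Y_i$ at $z$, and let $\bar Z_{ij}$ be the truncated data. The error of the fitted value is the first entry of
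\[
\Lambda^{-1}(N_1h)^{-1}\sum_{j\le N_1}\psi(t_{ij})\{\bar Z_{ij}-T(t_{ij})\}.
\]
Truncation changes $\E(Z_{ij}\mid t_{ij})$ by at most $h^2\E(Z_{ij}^2\mid t_{ij})\le Ch^2$. Each summand thus has mean $O(h^3)$, second moment $O(h)$ and size $O(h^{-2})$. By Bernstein's inequality, the sum exceeds $CrN_1h^3$ in norm with probability at most
\[
C\exp\{-cr^2N^2h^6/(Nh+rNh)\}\le C\exp(-crNh^5).
\]
Truncating the fitted value adds at most $(L-h^{-2})_+\le L^2h^2$ to its error. A union bound over the knots completes the proof.
\end{proof}

\begin{lemma}\label{lem:band}
If $|y|\le L$ and $|y''|\le L$, then $\lambda\{|y-u|\le\delta^2\}\le C\omega_y(\delta)$ for all $u$ and all $\delta>0$.
\end{lemma}

\begin{proof}
Write $v=|y'|$, and note that $v\le3L$. Since $\lambda\{v\le\delta\}\le\omega_y(\delta)$, it suffices to consider $E=\{|y-u|\le\delta^2,\ v>\delta\}$. For $t\in E$, the interval $I_t=\{s\in[0,1]:|s-t|\le v(t)/(6L)\}$ has length at least $v(t)/(6L)$, and $5/6\le v(s)/v(t)\le7/6$ on it.

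For fixed $s$, all $t$ with $s\in I_t$ lie within $v(s)/(5L)$ of $s$. On that interval $v\ge4v(s)/5$, so it meets $E$ in measure at most $5\delta^2/\{2v(s)\}$. By Fubini's theorem,
\[
\lambda(E)\le\int_E\frac{6L}{v(t)}\int_{I_t}\diff s\diff t
\le\int_{\{v>5\delta/6\}}\frac{7L}{v(s)}\,\frac{5\delta^2}{2v(s)}\diff s\le C\omega_y(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Lemma~\ref{lem:pilot} with a large constant $r$ and a union bound give $\max_i\|\hat Y_i-Y_i\|_\infty\le Ch^2$ with the stated probability. The first claim follows from \eqref{contract}. On the same event, $|S_{\hat Y_i}(u)-S_{Y_i}(u)|\le\lambda\{|Y_i-u|\le Ch^2\}$. Now apply Lemma~\ref{lem:band} and the inequality $\omega_y(a\delta)\le a^2\omega_y(\delta)$ for $a\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lin}}

If $\|V'-y'\|_\infty<\min|y'|$, then $V$ and $y$ are strictly monotone in the same direction. Both $\Pi_Vy$ and $Q_y$ then equal $y$ in the increasing case and $y(1-\cdot)$ in the decreasing case. This proves the last statement.

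For the inequality, approximate $y$ by polynomials in the $C^2$ norm. The hypotheses hold for these with constants tending to $L$ and $\delta$, and both sides converge by \eqref{contract}, \eqref{Piprop} and dominated convergence. So we may assume that $y$ is a polynomial. Put $g=y-V$ and $V_\tau=V+\tau g$ for $\tau\in[0,1]$. Each piece of $V_\tau$ is constant for at most one $\tau$, so $V_\tau$ is regular for all but finitely many $\tau$.

\medskip\noindent\emph{Step 1: an integral formula.}
Let $V_\tau$ be regular, let $p$ lie outside its finite exceptional set, and put $u=Q_{V_\tau}(p)$. By compactness and the implicit function theorem, for $(\sigma,u')$ near $(\tau,u)$ the solutions of $V_\sigma=u'$ are exactly the smooth continuations of the points of $R_{V_\tau}(p)$. Hence $F_{V_\sigma}(u')$ is continuously differentiable there. At $(\tau,u)$ its partial derivatives in $\sigma$ and $u'$ are $-\sum g(t)/|V_\tau'(t)|$ and $\sum1/|V_\tau'(t)|$, with sums over $R_{V_\tau}(p)$. Inverting gives $\partial_\tau Q_{V_\tau}(p)=(\Pi_{V_\tau}g)(p)$, the derivative found by \citet{cfg}.

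By \eqref{contract}, $Q_{V_\tau}(p)$ is Lipschitz in $\tau$. Since $\Pi_Vy=Q_V+\Pi_Vg$, Fubini's theorem yields
\begin{equation}\label{integral}
Q_y-\Pi_Vy=\int_0^1(\Pi_{V_\tau}g-\Pi_Vg)\diff\tau\qquad\text{almost everywhere.}
\end{equation}

\medskip\noindent\emph{Step 2: pairing the crossings.}
Fix a regular $W=V_\tau$ and a $p$ that is exceptional for neither $V$ nor $W$. Write $v=|y'|$ and
\[
\beta(t)=\min\{1,\delta/v(t)\}+1\{t<\delta\text{ or }t>1-\delta\},\qquad\text{so that}\qquad\|\beta\|^2\le2\omega_y(\delta)+4\delta .
\]
Call $z$ \emph{steep} if $\delta\le z\le1-\delta$ and $v(z)\ge8(L+1)\delta$. At all other points $\beta\ge1/(8L+8)$. If $z$ is steep, then on $I_z=[z-\delta,z+\delta]$ each of $y'$, $V'$ and $W'$ differs from $y'(z)$ by at most $(L+1)\delta\le v(z)/8$. In particular, $V$ and $W$ are strictly monotone on $I_z$.

Suppose that $z\in R_V(p)$ is steep. By \eqref{contract}, $|W(z)-Q_W(p)|\le2\delta^2$. Therefore $I_z$ contains exactly one point of $R_W(p)$, and its distance from $z$ is at most $16\delta^2/\{7v(z)\}\le\delta/3$. The same holds with $V$ and $W$ interchanged.

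Pair $t\in R_V(p)$ with $t'\in R_W(p)$ if $|t-t'|\le\delta/3$ and at least one of them is steep. We have just seen that every steep point has a partner. No point has two: if $z$ is a steep member of one of its pairs, both partners lie in $I_z$, where $V$ and $W$ are injective.

For a pair $(t,t')$ with steep member $z$, put $a=1/|V'(t)|$ and $a'=1/|W'(t')|$. The bounds on $I_z$ and $|g'|\le\delta$ give
\[
|a-a'|\le C\min(a,a')\frac{\delta}{v(z)},\qquad |g(t)-g(t')|\le3\delta^2\frac{\delta}{v(z)},\qquad \frac\delta{v(z)}\le\frac98\min\{\beta(t),\beta(t')\}.
\]
Index the pairs and the unpaired points by $k$. For an unpaired point, let both $t_k$ and $t_k'$ equal that point, and let the missing weight be zero. Unpaired points are not steep, so for every $k$,
\begin{equation}\label{pairs}
|a_k-a_k'|\le C\{a_k\beta(t_k)+a_k'\beta(t_k')\},\qquad|g(t_k)-g(t_k')|\le C\delta^2\beta(t_k).
\end{equation}

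\medskip\noindent\emph{Step 3: comparing the averages.}
With $s=\sum_ka_k$ and $s'=\sum_ka_k'$, the first part of \eqref{pairs} implies
\[
\sum_k\Big|\frac{a_k}s-\frac{a_k'}{s'}\Big|\le\frac{2\sum_k|a_k-a_k'|}{\max(s,s')}\le C(\Pi_V\beta+\Pi_W\beta)(p).
\]
The second part of \eqref{pairs} and $|g|\le\delta^2$ now give
\[
|\Pi_Vg-\Pi_Wg|(p)\le\sum_k\frac{a_k}s|g(t_k)-g(t_k')|+\delta^2\sum_k\Big|\frac{a_k}s-\frac{a_k'}{s'}\Big|\le C\delta^2(\Pi_V\beta+\Pi_W\beta)(p).
\]
By \eqref{Piprop}, $\|\Pi_Vg-\Pi_Wg\|\le C\delta^2\|\beta\|$. Inserting this into \eqref{integral} proves the theorem.\qed

\section{Proofs of the upper bounds in Theorems~\ref{thm:local} and~\ref{thm:global}}

Write $\Pi_i=\Pi_{\hat Y_i}$.

\begin{lemma}\label{lem:rank}
With $h$ and $\rho_N$ as in Theorem~\ref{thm:local}, $\E(\|\Pi_iY_i-Q_i\|^2\mid X_i)\le C\rho_N^2$.
\end{lemma}

\begin{proof}
The norm never exceeds $2L$. Under Assumption~\ref{a:flat},
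\[
\E\{\omega_Y(\delta)\mid X\}\le\int_0^1\E[\lambda\{|Y'|\le\delta z^{-1/2}\}\mid X]\diff z\le2A\delta^\gamma .
\]
For a large constant $r$, Lemma~\ref{lem:pilot} gives $D_i\le C_1r$ except with conditional probability $CN^{-2}$. On that event Theorem~\ref{thm:lin} applies with $\delta=C_1rh$. The expectation is thus at most $Ch^4(h^\gamma+h)+CN^{-2}\le C\rho_N^2$.

Under Assumption~\ref{a:mono}, Proposition~\ref{prop:mono} and Theorem~\ref{thm:lin} show that $\Pi_iY_i=Q_i$ whenever $hD_i<1/C_f$. If $h\le h_0=1/(2C_1C_f)$, then Lemma~\ref{lem:pilot} with $r=h_0/h$ bounds the probability of the complement by $Ch^{-1}\exp(-cNh^4)$. This gives both stated forms of $\rho_N$. The finitely many $N$ with $h>h_0$ are absorbed in the constant.
\end{proof}

\begin{lemma}\label{lem:pool}
Let $\mathcal E$ be the event that the smallest eigenvalue of every $\hat G_J$ is at least $c_T/2$. Then $P(\mathcal E^c)\le C/(nNw^2)$. For any weights $W_i$ that depend only on $\mathbf X=(X_1,\dots,X_n)$,
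\[
\E\Big\{1_{\mathcal E}\Big\|\sum_iW_i(\tilde Q_i-Q_i)\Big\|^2\,\Big|\,\mathbf X\Big\}
\le C\Big(\sum_i|W_i|\Big)^2\Big(\rho_N^2+w^4+\frac1{nNw}\Big)+\frac C{Nw}\sum_iW_i^2 .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $G_J=\int B_JB_J^Tf_T$ lie in $[c_T,C_T]$, and $|B_J|^2\le4/w$. Hence $\E\|\hat G_J-G_J\|^2\le C/(nNw)$. Chebyshev's inequality and a union bound give the first claim.

Let $\mathcal F$ be generated by all $(X_i,Y_i)$ and all measurements with $j\le N_1$. It determines $\mathcal E$, the $\hat G_J$, the $W_i$ and the $\Pi_i$. With $\bar Y_i=\E(\tilde Y_i\mid\mathcal F)$,
\[
\tilde Q_i-Q_i=\Pi_i(\tilde Y_i-\bar Y_i)+\Pi_i(\bar Y_i-Y_i)+(\Pi_iY_i-Q_i).
\]
Given $\mathcal F$, the first terms are independent and centered. On $\mathcal E$, each of the $2/w$ coefficients of $\tilde Y_i$ has conditional variance at most $C/N$. By \eqref{Piprop}, these terms contribute at most $C(Nw)^{-1}\sum_iW_i^2$.

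For the second terms, let $T=B_J^T\alpha$ be a tangent line of $Y_i$ on $J$. Then $|\alpha|^2\le Cw$, and $|Y_i-T|\le Lw^2$ on $J$. The coefficient vector of $\bar Y_i-T$ on $J$ is
\[
\hat G_J^{-1}\Big\{(G_J-\hat G_J)\alpha+\int_JB_J(Y_i-T)f_T\Big\}.
\]
On $\mathcal E$ it follows that $\|\bar Y_i-Y_i\|^2\le Cw^4+Cw\sum_J\|\hat G_J-G_J\|^2$ for all $i$. The right side is independent of $\mathbf X$ and has mean at most $C\{w^4+(nNw)^{-1}\}$. The third terms are bounded by Lemma~\ref{lem:rank}. Applying \eqref{Piprop} and Minkowski's inequality to the last two sums finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The loss is at most $2L$, so we may assume that $n$ is large enough for $b\le r_0$. Consider the matrix $(b^{-j-k}\hat u_{j+k})_{j,k=0,1}$. The eigenvalues of its expectation lie between two positive constants, and its entries have variance at most $C/(nb)$. Its own eigenvalues therefore lie in $[c,C]$ on an event that is determined by $\mathbf X$ and has probability at least $1-C/(nb)$. On this event $|W_i|\le C\mathrm K_b(X_i-x)/n$, and
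\[
\sum_iW_i=1,\qquad\sum_iW_i(X_i-x)=0,\qquad\sum_i|W_i|\le C,\qquad\sum_iW_i^2\le\frac C{nb}.
\]
Taylor's formula gives $\|\sum_iW_im(X_i)-m(x)\|\le Cb^2$. Given $\mathbf X$, the $Q_i-m(X_i)$ are independent, centered and bounded, so their weighted sum has mean squared norm at most $C/(nb)$.

Since $m(x)\in\mathcal Q$, the projection does not increase the error. Adding Lemma~\ref{lem:pool} and the probabilities of the two exceptional events bounds the mean squared error by
\[
C\Big(\rho_N^2+b^4+w^4+\frac1{nb}+\frac1{nNbw}+\frac1{nNw^2}\Big).
\]
For the chosen $b$ and $w$, this is at most $C\{\rho_N^2+n^{-4/5}+(nN)^{-2/3}\}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:global}]
Here $n\sum_iW_i^2=1+(x-\bar X)^T\hat\Sigma^{-1}(x-\bar X)=O_P(1)$, and hence $\sum_i|W_i|=O_P(1)$. Lemma~\ref{lem:pool} gives $P(\mathcal E^c)\to0$ and $\|\sum_iW_i(\tilde Q_i-Q_i)\|=O_P\{\rho_N+(nN)^{-2/5}\}$.

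The sum $\sum_iW_iQ_i$ is a function of the sample means of $X$, $XX^T$, $Q_Y$ and $XQ_Y$. This function is Lipschitz near the population means, and all four variables are square integrable. The sum is therefore within $O_P(n^{-1/2})$ of its population version. It remains to apply $P_{\mathcal Q}$.
\end{proof}

\section{Proofs of the lower bounds}

We use two standard reductions \citep[Chapter~2]{tsybakov}, and write TV for total variation distance.

\emph{Le Cam's bound.} If two laws of the data have ${\rm TV}\le1/2$ and their targets are $d$ apart, then every estimator errs by at least $d/2$ with probability at least $1/4$ under one of them.

\emph{Assouad's bound.} If laws indexed by $\{0,1\}^k$ have ${\rm TV}\le1/2$ between neighbors, then every estimator of the index has expected Hamming loss at least $k/4$ under one of them. The loss is at most $k$, so it is then at least $k/8$ with probability at least $1/8$.

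The following computation is also standard; compare \citet{cailow}.

\begin{lemma}\label{lem:mix}
Let $\pi_0,\pi_1$ be laws on $[-a,a]$ with the same first $M$ moments. If $es^2a^2\le\kappa^2M$ for some $0<\kappa\le1/2$, then the two mixtures $\int\mathcal N(s\theta,1)\,\pi_\iota(\mathrm d\theta)$, $\iota=0,1$, have ${\rm TV}\le\kappa^M$.
\end{lemma}

\begin{proof}
Let $f_0,f_1$ be the mixture densities and $\phi$ the standard normal density. The Cauchy--Schwarz inequality and the Hermite expansion give
\[
4\,{\rm TV}^2\le\int\frac{(f_0-f_1)^2}{\phi}=\sum_{l>M}\frac{s^{2l}}{l!}\Big\{\int\theta^l\diff(\pi_0-\pi_1)\Big\}^2\le4\sum_{l>M}\Big(\frac{es^2a^2}l\Big)^l\le4\kappa^{2M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\varphi$ be smooth and supported in $[-1/2,1/2]$, with $0\le\varphi\le\varphi(0)=1$. Let $c_0>0$ be small. The paths below have $Y'\ge1/2$, so $Q_Y=Y$, and Assumptions~\ref{a:mono} and~\ref{a:flat} hold with $C_f=A=2$. The paths and their second derivatives in $t$ are bounded by an absolute constant, and so is $m''$.

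First let $b=n^{-1/5}$ and $Y(t)=1+t+\xi$. Given $X$, let $\xi$ be Bernoulli with mean $1/2+\iota c_0b^2\varphi\{(X-x)/b\}$, where $\iota\in\{0,1\}$. The two targets are $c_0b^2$ apart. The Kullback--Leibler divergence is at most $Cc_0^2nb^5=Cc_0^2$, even if the paths are observed. Pinsker's inequality and Le Cam's bound give the term $n^{-2/5}$.

Next let $b=\langle(nN)^{-1/6}\rangle$ and, for $\iota\in\{0,1\}^{1/b}$,
\[
Y(t)=1+t+c_0b^2\varphi\Big(\frac{X-x}b\Big)\sum_{k=1}^{1/b}\iota_k\,\varphi\Big(\frac tb-k+\frac12\Big).
\]
The divergence between neighbors is at most $Cc_0^2nNb^6\le Cc_0^2$. The squared distance between two targets is a constant times $b^5$ times the Hamming distance. Apply Assouad's bound to the index whose target is nearest to the estimator. This gives the lower bound $b^2\asymp(nN)^{-1/3}$. The larger of the two bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
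\emph{Step 1: a profile with two competing peaks.}
Fix a smooth $G:[0,1]\to[0,1]$ with $G(z)=z$ near $0$ and $1$, and with exactly four critical points, all nondegenerate. Let its two local maxima $z_1<z_2$ have height $1/2$, and let $z_3>z_2$ be the only other solution of $G=1/2$. We require that $G(z)=1/2-4(z-z_j)^2$ near $z_j$ for $j=1,2$, and that $G(z)=1/2+z-z_3$ near $z_3$.

Let $H$ be smooth with $|H|\le1$, equal to $1$ near $z_1$ and to $-1$ near $z_2$, and supported in small neighborhoods of these two points. Put $G_\theta=G+\theta H$. Choose $\theta_0\in(0,1/2]$ with $\theta_0^2\le\nu^2/(24e)$, and so small that for $|\theta|,|v|\le\theta_0$ we have $0\le G_\theta\le1$, $|G_\theta'|\ge|G'|/2$ and
\[
\lambda\{G_\theta>1/2+v\}=1-z_3-v+(\theta-v)_+^{1/2}+(-\theta-v)_+^{1/2}.
\]
For $0\le q<\min(z_3,\theta_0^{1/2})$ it follows that $Q_{G_\theta}(z_3-q)=1/2+v$, where $v$ is the unique solution of
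\[
-v+(|\theta|-v)_+^{1/2}+(-|\theta|-v)_+^{1/2}=q .
\]
Indeed, the left side is strictly decreasing, and evaluating it at $-q^2$ and $|\theta|$ shows that $-q^2\le v\le|\theta|$.

Let $v_1$ solve this equation with the last square root omitted. Then $-q^2\le v_1\le v$, and $v_1=v$ if $v\ge0$. Hence $|v-v_1|\le q^2$. Explicitly, $v_1=\chi(q+|\theta|)-q$ with $\chi(z)=\{(1+4z)^{1/2}-1\}/2$. Therefore
\begin{equation}\label{kink}
\big|Q_{G_\theta}(z_3-q)-\chi'(q)|\theta|-r_q(\theta)\big|\le q^2,
\end{equation}
where $r_q(\theta)=1/2-q+\chi(q+|\theta|)-\chi'(q)|\theta|$. Here $\chi'(q)\ge1/2$. Since $|\chi''|\le2$ on $[0,\infty)$, the derivative of $r_q$ exists everywhere and is $2$-Lipschitz.

\medskip\noindent\emph{Step 2: moment matching.}
For every even $M\ge2$, there are two laws on $[-1,1]$ with the same first $M$ moments whose first absolute moments differ by at least $c/M$. This is Lemma~1 of \citet{cailow}, combined with Bernstein's theorem that the best uniform approximation of $|\theta|$ by polynomials of degree $M$ has error of order $1/M$. Rescale these laws to laws $\pi_0,\pi_1$ on $[-\theta_0,\theta_0]$, and put $\bar Q_\iota=\int Q_{G_\theta}\,\pi_\iota(\mathrm d\theta)$.

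By Jackson's theorem, a function on $[-\theta_0,\theta_0]$ with a $2$-Lipschitz derivative is uniformly within $CM^{-2}$ of a polynomial of degree $M$. Applying this to $r_q$ in \eqref{kink} yields
\[
|\bar Q_1-\bar Q_0|(z_3-q)\ge cM^{-1}-CM^{-2}-2q^2 .
\]
Integrating the square over $0\le q\le c'M^{-1/2}$, with $c'$ small, gives
\begin{equation}\label{gap}
\|\bar Q_1-\bar Q_0\|\ge cM^{-5/4}
\end{equation}
for all even $M$ above a constant $M_0$. From now on, $M$ is the smallest even integer above $\max\{M_0,\log_2(4nN)\}$.

\medskip\noindent\emph{Step 3: the trajectories.}
Put $\ell=\min\{1,(M/N)^{1/5}\}$ and $k=\lfloor\ell^{\gamma-1}\rfloor$. Then $\ell^\gamma/2\le k\ell\le\ell^\gamma$ and $k\le N$. Fix a smooth nondecreasing $\Psi$ on $[0,\infty)$ that vanishes near $0$ and equals $z^2$ for $z\ge1$. Under hypothesis $\iota$, draw $\vartheta_0,\dots,\vartheta_{k-1}$ from $\pi_\iota$, independently of each other and of $X$. Set $Y(t)=1+\ell^2\Gamma(t/\ell)$, where
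\[
\Gamma(j+z)=j+G_{\vartheta_j}(z)\quad(0\le j<k,\ 0\le z\le1),\qquad\Gamma(k+z)=k+z+\Psi(z)\quad(z\ge0).
\]
These paths are smooth and positive, $Y$ and $Y''$ are bounded by an absolute constant, and $m$ is constant. For $t\ge k\ell$ we have $Y'(t)\ge t-k\ell$. Since the critical points of $G$ are nondegenerate,
\[
\lambda\{|Y'|\le\delta\}\le k\ell\min(1,C\delta/\ell)+\min(1,\delta)\le C\delta^\gamma
\]
with an absolute constant $C$. Both laws thus belong to $\mathcal P_\gamma$.

The blocks $[j\ell,(j+1)\ell]$ occupy successive ranges of values. Hence $Q_Y\{\ell(j+p)\}=1+\ell^2\{j+Q_{G_{\vartheta_j}}(p)\}$ for $j<k$ and $0<p<1$. By \eqref{gap}, the distance between the two targets is at least
\[
c\,\ell^2(k\ell)^{1/2}M^{-5/4}\ge c\,\ell^{2+\gamma/2}M^{-5/4}\ge c\,(\log N/N)^{(4+\gamma)/10}\{\log(nN)\}^{-5/4}.
\]

\medskip\noindent\emph{Step 4: the two laws are close.}
A binomial variable exceeds $R$ with probability at most $2^{-R}$ if $R$ is at least six times its mean. So, except with probability $nk2^{-6M}$, no subject has more than $6\max(N\ell,M)$ measurement times in any block. Condition on such times.

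The data from different subjects and blocks are then independent, and the data outside the blocks have the same law under both hypotheses. The data of one subject in block $j$ have a sufficient statistic with law $\mathcal N(s\vartheta_j,1)$, where
\[
s^2\le6\ell^4\max(N\ell,M)/\nu^2\le6M/\nu^2 .
\]
By the choice of $\theta_0$, Lemma~\ref{lem:mix} applies with $\kappa=1/2$. Altogether ${\rm TV}\le nk(2^{-M}+2^{-6M})\le1/2$, and Le Cam's bound proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Fix $\varepsilon\in(0,1)$ and let $M=\lceil\varepsilon\log n\rceil$, with $n$ so large that $M\ge2$. Take $Y(t)=2+\theta(t-1/2)$, independent of $X$, where $\theta=\pm(1+3I/M)^{1/2}$ has an independent fair sign. Let $P(I=l)=2^{1-M}\binom Ml$, on the even $l$ under $\pi_0$ and on the odd $l$ under $\pi_1$. Both laws belong to $\mathcal P_{\rm mon}$, and $Q_Y(p)=2+|\theta|(p-1/2)$.

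Finite differences of order $M$ annihilate polynomials of lower degree, so the moments of $\theta$ agree up to order $2M-1$. By the mean value theorem for finite differences, the two means of $|\theta|$ differ by
\[
2^{1-M}(3/M)^M|f^{(M)}(\zeta)|,\qquad f(z)=z^{1/2},
\]
for some $\zeta\in[1,4]$. Since $|f^{(M)}(\zeta)|\ge(M-2)!\,4^{-M-1}$, the targets are at least $e^{-CM}\ge cn^{-C\varepsilon}$ apart, with $C$ absolute.

Given the times, each subject has a sufficient statistic with law $\mathcal N(s\theta,1)$, where $s^2\le N/(4\nu^2)=o(M)$. For large $n$, Lemma~\ref{lem:mix} applies with $a=2$ and $\kappa=e^{-2/\varepsilon}$. The full samples then have ${\rm TV}\le n\kappa^M\le1/n$. Choose $\varepsilon$ with $C\varepsilon\le\eta$ and apply Le Cam's bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:global}]
If $Y$ is independent of $X$, then $Q_{\oplus,G}=Q_\oplus=\E Q_Y$. The proofs of (ii) and (iii) thus apply unchanged. In the proof of (i), replace $\varphi\{(X-x)/b\}$ by $1$. The two divergences are then at most $Cc_0^2nb^4$ and $Cc_0^2nNb^5$. The choices $b=n^{-1/4}$ and $b=\langle(nN)^{-1/5}\rangle$ give the terms $n^{-1/2}$ and $(nN)^{-2/5}$, respectively.
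\end{proof}

\end{document}
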